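# The Exact Oracle Rate for Boundary Solutions over Graph-structured Support Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Sun (2022) proved that a Frank-Wolfe variant with an exact *dual maximization oracle* (DMO) has error $\mathcal O(e^{4\kappa}/T^2)$ after $T$ calls, provided the objective grows quadratically and the solution has maximal norm. Here $\kappa=L/\mu$ is the condition number. We determine how far this dimension-free rate can be improved when the constraint is accessed only through the DMO.

For smooth, strongly convex objectives with such a solution, the minimax relative gradient error is exactly $\big(\frac{\kappa-1}{\kappa+1}\big)^T$, for every $T\ge1$ and $\kappa>1$. A dual splitting method attains it. For deterministic first-order methods, the lower bound holds already for connected subgraphs of a tree. For general structured support sets, it holds against randomized methods that know the objective.

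Under quadratic growth alone, and for $\kappa\ge2$, the complexity of reaching primal error $\epsilon\mu C^2$ is $\Theta(\kappa\log(1/\epsilon))$, where $C$ is the radius of the set and $\epsilon\le 1/4$. The best previous lower bounds for oracles of this kind were $\Omega(\kappa)$ for deterministic methods and $\Omega(\kappa/\log\kappa)$ for randomized ones.

## 1 Introduction

We study the oracle complexity of the problem
$$
\min_{x\in\mathcal D} f(x),\qquad \mathcal D=\mathcal D(C,\mathbb M):=\operatorname{conv}\{x\in\mathbb R^d:\ \|x\|\le C,\ \operatorname{supp}(x)\subseteq S\text{ for some }S\in\mathbb M\}. \tag{1}
$$
The function $f$ is convex and $L$-smooth. The model $\mathbb M$ lists the admissible supports, for example the small connected subgraphs of a graph.

If one can project onto $\mathcal D$ and $f$ is $\mu$-strongly convex, Nesterov's method solves (1) with $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ projections. Frank-Wolfe (FW) methods use a cheaper operation, the DMO, which finds the support $S\in\mathbb M$ that carries the most energy of a given vector. In general they converge only at the rate $1/T$.

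Zhou and Sun (2022, Theorem 5.7) identified a regime where more is possible. Suppose that the solution is *on the boundary*, meaning that $\|x^*\|=C$, so that $x^*$ is itself supported on a member of $\mathbb M$. With an exact DMO and $\mu$-quadratic growth, their method DMO-AccFW satisfies
$$
f(x_T)-f(x^*)\le \frac{4e^{4\kappa}}{(T+2)^2}\,\big(f(x_0)-f(x^*)\big). \tag{2}
$$
A constant step size turns (2) into a linear rate, by a known argument that we recall in Appendix A.4. This leaves the following question.

> *What is the fastest rate that any DMO-based method can achieve when the solution is on the boundary?*

**Our contributions.** For strongly convex objectives we answer the question exactly, and under quadratic growth we answer it up to constant factors. All statements concern dimension-free guarantees: the dimension of our hard instances grows with the oracle budgets. Let $q=(\kappa-1)/(\kappa+1)$.

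- No deterministic first-order method can guarantee a relative error below $q^T$, in distance or in gradient, after $T$ DMO calls. This holds for any fixed budget of gradient evaluations, and for connected subgraphs of an unknown tree of maximum degree three (Theorem 3.2).
- Over general structured support sets, the same bound holds with high probability for randomized methods that know $f$ (Theorem 3.3).
- A dual method guarantees relative gradient error $q^T$. It also returns a model-sparse point with primal error $\mathcal O(\kappa^2LC^2q^{2T})$ (Theorem 5.1).
- Under the hypotheses of (2), the complexity is $\Theta(\kappa\log(1/\epsilon))$ for $\kappa\ge2$. Without a growth condition, the boundary assumption gives no worst-case improvement over $1/T$ (Corollaries 5.3 and 5.4).

### 1.1 Related work

**Linear rates for extreme solutions.** The exact DMO implements the nearest extreme point oracle of Garber and Wolf (2021). When $x^*$ is an extreme point, this is a *weak proximal oracle*, for which $\mathcal O(\kappa\log(1/\epsilon))$ calls are known to suffice (Allen-Zhu et al., 2017; Garber and Kaplan, 2019). For strongly convex objectives whose minimizer is one of a list of given points, Li, Condat and Richtárik (2026) obtain the primal contraction factor $1-1/\kappa$. Our factor is $q^2=1-4\kappa/(\kappa+1)^2$.

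**Lower bounds.** The classical $\Omega(1/T)$ bounds (Jaggi, 2013; Lan, 2013) use a minimizer that is an average of many extreme points, which the boundary assumption excludes. The bounds of Grimmer and Liu (2026) and Pokutta (2026) concern other classes of sets, principally strongly convex ones.

The closest work is that of Garber (2026), who first showed that weak proximal oracles do not admit Nesterov acceleration. For a minimizer at a vertex, he proves that $\Omega(\kappa)$ calls are needed deterministically and $\Omega(\kappa/\log\kappa)$ with randomization. His deterministic bound also extends to a stronger oracle, which we do not treat. His hard polytope, like our instances, has a chain of decoys that share longer and longer prefixes with the solution. We obtain the missing factor $\log(1/\epsilon)$, remove the loss for randomized methods, and identify the exact constant. Our instances are built from coordinate supports, so the solution cannot be hidden by a rotation.

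**Connections with dual methods.** Our algorithm is the alternating minimization algorithm of Tseng (1991), with a nearest extreme point in place of the convex projection. With convex projections that algorithm can be accelerated (Beck and Teboulle, 2014). Dual ascent combined with hard thresholding was studied by Liu et al. (2017).

## 2 Preliminaries

This section fixes the notation and the oracle model. The proofs are collected in Appendix A.

**Notations and setup.** The norm $\|\cdot\|$ is Euclidean. We write $x_S$ for $x$ with its entries outside $S$ set to zero, and $\mathbf 1_S$ for the indicator vector of $S$. The primal error is $h(x)=f(x)-f(x^*)$. Throughout, $0<\mu<L$, $T\ge1$, and
$$
\kappa=\frac L\mu,\qquad q=\frac{L-\mu}{L+\mu},\qquad \nu=\frac{2L\mu}{L+\mu}.
$$

**Structured support sets.** A model $\mathbb M$ is a family of nonempty sets that covers $[d]$, and $\mathcal D(C,\mathbb M)$ is its *structured support set*. For a graph $\mathbb G$ on $[d]$, the model $\mathbb M(\mathbb G,s,1)$ consists of the connected vertex sets of size at most $s$. It is the case $g=1$ of the $g$-subgraph model (Hegde et al., 2015; Zhou and Sun, 2022).

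An *atom* is a vector of norm $C$ supported in a member of $\mathbb M$. The atoms are the extreme points of $\mathcal D$.

**Definition 2.1 (Exact DMO).** On input $z\in\mathbb R^d$, an exact DMO returns some $S\in\arg\max_{S'\in\mathbb M}\|z_{S'}\|$. We then put $v(z)=Cz_S/\|z_S\|$. If $z=0$, we let $v(z)$ be any atom supported in $S$.

The atom $v(z)$ maximizes $\langle z,\cdot\rangle$ over $\mathcal D$. Since all atoms have the same norm, it is also an atom nearest to $z$.

**Definition 2.2 (Boundary instance).** A boundary instance consists of a set $\mathcal D(C,\mathbb M)$, an exact DMO for it, and a $\mu$-strongly convex, $L$-smooth function $f:\mathbb R^d\to\mathbb R$ whose minimizer over $\mathcal D$ satisfies $\|x^*\|=C$. The DMO's tie-breaking rule is part of the instance.

**DMO-based methods.** A method knows $d,C,\mu,L$ and accesses $\mathbb M$ through the DMO. It either knows $f$ or accesses it through first-order calls, which return $(f(x),\nabla f(x))$. Its queries and its output $\hat x$ may be arbitrary points of $\mathbb R^d$, and its computation is unrestricted. We measure the relative errors
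$$
e_{\rm dist}(x)=\frac{\|x-x^*\|}{C},\qquad e_{\rm grad}(x)=\frac{\|\nabla f(x)-\nabla f(x^*)\|}{\|\nabla f(0)-\nabla f(x^*)\|}.
$$
Both equal one at the origin, and they are within a factor $\kappa$ of each other. For $x\in\mathcal D$, strong convexity gives
$$
h(x)\ge \tfrac12\mu C^2\,e_{\rm dist}(x)^2. \tag{3}
$$

## 3 Lower bounds for exact DMOs

### 3.1 An adversarial example

The constant $q$ enters through the following calculation, which is a form of the equality case of the Kantorovich inequality.

**Lemma 3.1.** *Let $\emptyset\ne B\subseteq A$, $F=A\setminus B$ and $y=\nu\mathbf 1_A-\mu\mathbf 1_B$. Then*
$$
(L-\mu)\langle y,\mathbf 1_B\rangle-\|y\|^2=L\mu\,\big(q^2|A|-|F|\big). \tag{4}
$$
*Hence the matrix $\mu I+yy^\top/\langle y,\mathbf 1_B\rangle$, which maps $\mathbf 1_B$ to $\nu\mathbf 1_A$, has its spectrum in $[\mu,L]$ if and only if $|F|\le q^2|A|$.*

Consider a comb whose trunk is divided into segments $B_1,B_2,\dots$. A tooth is attached at the end of each $B_j$, and it begins with a segment $F_j$ that is as long as the rest of the trunk.

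```
root ──── B1 ────┬─── B2 ───┬── B3 ──┬─ ...
                 │          │        │
                 F1         F2       F3
                 │          │        :
                 │          :
                 :
```

The solution is supported on the trunk. On the $j$-th call, the oracle can use tooth $j$ in place of the rest of the trunk, so each call exposes only one more segment.

For the trunk to be optimal, the teeth must not be descent directions. We arrange this by making $\nabla f(x^*)$ constant on $B_j\cup F_j$. By Lemma 3.1, this is compatible with condition number $\kappa$ as long as $|F_j|\le q^2|B_j\cup F_j|$. The hidden part of the trunk therefore shrinks by a factor of only about $q^2$ per call.

### 3.2 Deterministic methods on trees

**Theorem 3.2 (Lower bound on trees).** *Fix $\mu,L,C,T$, an integer $K\ge0$ and $\xi\in(0,1)$. There exist $d$ and $s$ with the following property. For every deterministic method that makes at most $T$ DMO calls and at most $K$ first-order calls, there is a boundary instance on which*
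$$
\min\{e_{\rm dist}(\hat x),\,e_{\rm grad}(\hat x)\}\ge(1-\xi)\,q^T. \tag{5}
$$
*In this instance $f$ is quadratic and $\mathbb M=\mathbb M(\mathbb G,s,1)$, where $\mathbb G$ is a tree on $[d]$ of maximum degree three.*

On a tree, the exact DMO is computable in polynomial time by dynamic programming. The obstruction is therefore separate from the NP-hardness of the oracle on general graphs.

### 3.3 Randomized methods with a known objective

The adversary in Theorem 3.2 builds both the tree and the Hessian in response to the queries. For general models, the objective can be fixed in advance and the model drawn at random.

**Theorem 3.3 (Randomized lower bound).** *Fix $\mu,L,C,T$ and $\xi\in(0,1)$. There exist $d$ and a quadratic $f$ on $\mathbb R^d$ with the following property. For every randomized method that knows $f$ and makes at most $T$ DMO calls, there is a boundary instance with objective $f$ on which (5) holds with probability at least $1-\xi$.*

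The proof has to overcome two difficulties. First, a known Hessian could reveal which coordinates belong to the trunk and which to the teeth. We use a Hessian under which every coordinate can play either role. Second, a query concentrated on a few coordinates could hit the hidden trunk by chance. We allow each decoy support to absorb the heaviest parts of the query.

**Remark 3.4.** An exact DMO is also a $\delta$-approximate DMO for every $\delta\le1$, and (5) does not require $\hat x$ to be feasible. Both theorems therefore also limit the estimation error of methods that work in the relaxed set $\mathcal D/\delta$.

## 4 An optimal dual method

DMO-AccFW calls the oracle at a gradient step from $x_t$ and then moves the *iterate* along $v_t-x_t$. Algorithm 1 makes the same kind of call, but moves the *gradient* along $v_t-x_t$.

> **Algorithm 1** DMO-Dual
>
> 1. Set $x_0=0$.
> 2. For $t=0,\dots,T-1$:
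>    - $z_t=x_t-\nabla f(x_t)/\nu$
>    - $v_t=v(z_t)$ (one DMO call)
>    - $x_{t+1}=\arg\min_{x\in\mathbb R^d}\ \{f(x)-\nu\langle v_t-z_t,\,x\rangle\}$
> 3. Return the estimate $x_T$ and the atom $v_{T-1}$.

The last update is equivalent to $\nabla f(x_{t+1})=\nabla f(x_t)+\nu(v_t-x_t)$. It is unconstrained and does not involve $\mathbb M$. For a quadratic objective it amounts to solving a linear system with a fixed matrix. The points $x_t$ need not be feasible, but the atoms $v_t$ are.

## 5 Convergence analysis and optimal rates

### 5.1 Convergence rate of DMO-Dual

**Theorem 5.1 (Rate of DMO-Dual).** *On every boundary instance,*
$$
e_{\rm grad}(x_T)\le q^T,\qquad e_{\rm dist}(v_{T-1})\le(\kappa+1)\,q^T,\qquad h(v_{T-1})\le\tfrac12(\kappa+1)^2LC^2q^{2T}.
$$
*For any $\theta\in(0,1)$, the same bounds hold with $q+2\theta$ in place of $q$ if each inner minimization is replaced by $\mathcal O(\sqrt\kappa\log(2\kappa/\theta))$ accelerated gradient steps.*

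Letting $\xi,\theta\to0$ in the three theorems gives the exact rate.

**Corollary 5.2 (Exact minimax rate).** *Over randomized methods with $T$ DMO calls, and boundary instances of all dimensions,*
$$
\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,e_{\rm grad}(\hat x)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^T.
$$
*The value is the same for deterministic methods with a dimension-independent number of first-order calls, even when the models are restricted to connected subgraphs of trees.*

The first bound of Theorem 5.1 remains valid for composite problems $\min f+\mathcal R$ with an arbitrary weak proximal oracle (Appendix A.3). Thus $q^T$ is also the exact minimax gradient error in that model when $f$ is smooth and strongly convex.

### 5.2 Rates under quadratic growth

We return to the hypotheses of (2). That is, $f$ is convex and $L$-smooth, every minimizer has norm $C$, and $h(x)\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ on $\mathcal D$, where $\mathcal X^*$ is the solution set.

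**Corollary 5.3 (Complexity under quadratic growth).** *Let $\kappa\ge2$ and $0<\epsilon\le1/4$. Under these hypotheses, the worst-case number of exact DMO calls needed to find $\hat x\in\mathcal D$ with $h(\hat x)\le\epsilon\mu C^2$ is $\Theta(\kappa\log(1/\epsilon))$. Any randomized method that succeeds with probability at least $1/2$ on every instance needs a budget*
$$
T\ge\frac{\kappa-1}{4}\,\ln\frac1{2\epsilon}.
$$

**Corollary 5.4 (The growth condition is necessary).** *For every randomized method with $T$ DMO calls and feasible output, there is an instance of (1), with $f$ convex and $L$-smooth and with a unique minimizer of norm $C$, on which $h(\hat x)\ge LC^2/(30T)$ with probability at least $0.96$.*

## 6 Discussion and Conclusion

For boundary solutions, the $1/T^2$ rate can be improved to a linear rate, and the best exponent per call is of order $1/\kappa$ for $\kappa\ge2$. For strongly convex objectives, the optimal contraction factor is exactly the classical factor of gradient descent. No use of momentum, full correction or randomization improves it in the worst case.

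Several questions remain. The randomized lower bound uses a general structured support set, and we do not know whether randomization helps on trees. Under quadratic growth alone, we have determined the exponent only up to a constant factor. Finally, the lower bounds do not restrict methods that read the graph directly, or guarantees that depend on the dimension.

## A Proofs

Both lower bounds use two observations.

First, the value of $C$ is immaterial. Replacing $f(x)$ by $f(\alpha x)/\alpha^2$ and $C$ by $C/\alpha$ preserves $\mu$, $L$, the DMO and both relative errors. We therefore choose $C$ for convenience.

Second, let $x^\circ$ be an atom and put $z^\circ=-\nabla f(x^\circ)$. Suppose that for some $\lambda>0$,
$$
\langle z^\circ,x^\circ\rangle=\lambda C^2\qquad\text{and}\qquad\|z^\circ_S\|\le\lambda C\ \text{ for all }S\in\mathbb M. \tag{6}
$$
Then $\langle z^\circ,x\rangle\le\langle z^\circ,x^\circ\rangle$ for all $x\in\mathcal D$, so $x^\circ$ solves (1).

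### A.1 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* We have $\nu-\mu=\mu q$, $L-\nu=Lq$ and $\nu^2=L\mu(1-q^2)$. Also $\langle y,\mathbf 1_B\rangle=(\nu-\mu)|B|$ and $\|y\|^2=(\nu-\mu)^2|B|+\nu^2|F|$. The left side of (4) therefore equals
$$
(\nu-\mu)(L-\nu)|B|-\nu^2|F|=L\mu\big(q^2|B|-(1-q^2)|F|\big)=L\mu\big(q^2|A|-|F|\big).
$$
The only eigenvalue of the matrix other than $\mu$ is $\mu+\|y\|^2/\langle y,\mathbf 1_B\rangle$. ∎

The next lemma lets us hide a block of the Hessian from all earlier first-order calls.

**Lemma A.1.** *Let $|P|=N$, and let $V\subseteq\mathbb R^P$ be a subspace of dimension at most $K+1$. Let $R$ be a positive integer with $R(K+1)/N\le\tau\le1/2$. There is a set $A\subseteq P$ of size $R$ such that every $y$ supported in $A$ has the following properties.*

1. *$\|u-y\|^2\ge(1-\tau)\|y\|^2$ for all $u\in V$.*
2. *There is a vector $c$ supported in $P\setminus A$ with $y+c\perp V$ and $\|c\|^2\le2\tau\|y\|^2$.*

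*Proof.* Let $\Pi$ be the orthogonal projector onto $V$, and let $A$ index its $R$ smallest diagonal entries. Since $\operatorname{tr}\Pi\le K+1$, these entries sum to at most $\tau$.

For $u\in V$ we have $u_i^2\le\Pi_{ii}\|u\|^2$, so $\|u_A\|^2\le\tau\|u\|^2$. Hence $|\langle y,u\rangle|\le\sqrt\tau\,\|y\|\|u\|$, which gives the first claim.

We also have $\|u\|^2\le2\|u_{P\setminus A}\|^2$. Thus $u_{P\setminus A}\mapsto-\langle y,u\rangle$ is a well-defined linear functional of norm at most $\sqrt{2\tau}\,\|y\|$. Take $c$ to be the vector that represents it. ∎

*Proof of Theorem 3.2.* We construct a resisting oracle in the sense of Nemirovski and Yudin (1983). We may assume that the method makes exactly $T$ DMO calls.

**Parameters.** Choose a large integer $R_1$. Set $R_{j+1}=\lceil q^2R_j\rceil-1$, and stop at the first index with $R_{n+1}=0$. Then
$$
q^2R_j-1\le R_{j+1}<q^2R_j\qquad(1\le j\le n), \tag{7}
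$$
and $n>T$ when $R_1$ is large. Put $s=R_1+1$ and $C^2=R_1+4$. Since $C^2>s$, we can fix $\lambda>0$ with
$$
s(\lambda+2\nu)^2\le\lambda^2C^2. \tag{8}
$$
Choose $\tau\in(0,1/4]$ so small that
$$
2\tau\nu^2R_j\le\min\{\nu^2,\ L\mu(q^2R_j-R_{j+1})\}\qquad(1\le j\le n). \tag{9}
$$
Finally, take an integer $N\ge\max\{2s,\ R_1(K+1)/\tau\}$ and let $d=1+nN$. One vertex $o$ is the root. The other vertices are initially *unassigned*.

**The construction.** The objective is $f(x)=\frac12\langle x,Hx\rangle-\langle b,x\rangle$, where $b_o=2(\lambda+\mu)$ and $b_i=\lambda+\nu$ for $i\ne o$. Initially $H=\mu I$ and the tree consists of $o$ alone. First-order calls are always answered with the current $H$.

There are $n$ stages. For $j\le T$, stage $j$ takes place when the $j$-th DMO query $z$ arrives. The remaining stages take place after the output $\hat x$ is announced. Stage $j$ consists of the following steps.

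1. If $j\le T$, let $P_j$ consist of the $N$ unassigned vertices with the largest $|z_i|$. If $j>T$, let $P_j$ be any $N$ unassigned vertices. These vertices become assigned.
2. Let $V_j$ be the span of the restrictions to $P_j$ of all earlier first-order query points, and also of $\hat x$ if $j>T$. Apply Lemma A.1 to obtain $A_j\subseteq P_j$ of size $R_j$. Split it into $B_j$ and $F_j$ with $|F_j|=R_{j+1}$.
3. Lemma A.1 gives $c_j$, supported in $P_j\setminus A_j$, such that $y_j=\nu\mathbf 1_{A_j}-\mu\mathbf 1_{B_j}+c_j$ is orthogonal to $V_j$ and $\|c_j\|^2\le2\tau\nu^2R_j$. Add $y_jy_j^\top/\langle y_j,\mathbf 1_{B_j}\rangle$ to $H$.
4. Extend the trunk by a path through $B_j$, and call its last vertex $t_j$. At $t_j$ attach *tooth $j$*, a path that runs first through $F_j$ and then through $P_j\setminus A_j$. Call the resulting tree $\mathbb G_j$.
5. If $j\le T$, return a maximizer of $\|z_S\|$ over the connected sets of size at most $s$ in $\mathbb G_j$. If $z$ was queried before, repeat the earlier answer instead.

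The final tree $\mathbb G=\mathbb G_n$ has maximum degree three. The vectors $y_j$ have disjoint supports, and (4) and (9) give $\|y_j\|^2\le(L-\mu)\langle y_j,\mathbf 1_{B_j}\rangle$. Hence $\mu I\preceq H\preceq LI$.

**The answers are correct.** Each $y_j$ is orthogonal to every first-order query made before stage $j$. So all first-order answers agree with the final $f$.

Now consider the $j$-th DMO query $z$. Let $S$ be connected in $\mathbb G$ with $|S|\le s$, and suppose that it has $m\ge1$ vertices outside $\mathbb G_j$. The part of $\mathbb G$ outside $\mathbb G_j$ hangs from $t_j$ by one edge. Hence $S\cap\mathbb G_j$ is either empty, or connected and contains $t_j$. In both cases it meets tooth $j$ in an initial segment of length at most $s-m$.

The tooth has at least $N-R_1\ge s$ vertices. We can therefore replace the $m$ outside vertices by the next $m$ vertices of the tooth. The new set is connected, has the same size, and lies in $\mathbb G_j$. By step 1, the replacement does not decrease $\|z_S\|$. So a maximizer in $\mathbb G_j$ is a maximizer in $\mathbb G$.

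**The minimizer.** Let $x^\circ=2\cdot\mathbf 1_{\{o\}}+\sum_j\mathbf 1_{B_j}$. Its support is the trunk, which has $s$ vertices, and $\|x^\circ\|=C$. Thus $x^\circ$ is an atom, and
$$
Hx^\circ=2\mu\mathbf 1_{\{o\}}+\sum_j\big(\nu\mathbf 1_{A_j}+c_j\big). \tag{10}
$$
The vector $z^\circ=b-Hx^\circ$ equals $2\lambda$ at $o$ and $\lambda$ on every $A_j$. Its other entries have absolute value at most $\lambda+2\nu$, because $\|c_j\|\le\nu$ by (9). In particular $\langle z^\circ,x^\circ\rangle=\lambda C^2$.

Let $S\in\mathbb M$. If $o\notin S$, then $\|z^\circ_S\|\le\lambda C$ by (8). If $o\in S$, every vertex of $S$ has depth at most $R_1$. The vertex $t_j$ has depth $R_1-R_{j+1}$, so every vertex of $P_j\setminus A_j$ has depth greater than $R_1$. Hence $S\subseteq\{o\}\cup\bigcup_jA_j$, and
$$
\|z^\circ_S\|^2\le4\lambda^2+R_1\lambda^2=\lambda^2C^2.
$$
By (6), $x^*=x^\circ$.

**The error.** For $j>T$ we have $\hat x_{P_j}\in V_j$. Lemma A.1 gives
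$$
\|\hat x-x^*\|^2\ge(1-\tau)\sum_{j>T}|B_j|=(1-\tau)R_{T+1}.
$$
For these $j$ we also have $\hat x\perp y_j$. So the restriction of $H(\hat x-x^*)$ to $P_j$ equals $\mu\hat x_{P_j}-\nu\mathbf 1_{A_j}-c_j$. By Lemma A.1, its norm is at least $(\sqrt{1-\tau}-\sqrt{2\tau})\,\nu\sqrt{R_j}$. Bounding $\|Hx^*\|$ by (10), we obtain
$$
e_{\rm dist}(\hat x)^2\ge(1-\tau)\frac{R_{T+1}}{R_1+4},\qquad
e_{\rm grad}(\hat x)^2\ge\frac{(\sqrt{1-\tau}-\sqrt{2\tau})^2}{1+2\tau}\cdot\frac{\sum_{j>T}R_j}{4+\sum_jR_j}.
$$
By (7), $R_j/R_1\le q^{2(j-1)}$, and $R_j/R_1\to q^{2(j-1)}$ for each fixed $j$ as $R_1\to\infty$. By dominated convergence, both ratios involving the $R_j$ tend to $q^{2T}$. Taking $R_1$ large and then $\tau$ small proves (5). None of these choices depends on the method. ∎

### A.2 Proof of Theorem 3.3

Fix $p\in(1-q^2,1)$ with $(1-p)^T>(1-\xi)q^{2T}$. Fix integers $0<a<m$ with $1-q^2<a/m<p$. We first build a symmetric version of the matrix in Lemma 3.1.

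**Lemma A.2.** *For all sufficiently large $k$, there exist a finite set $\Omega$, sets $B_u\subset A_u\subseteq\Omega$ for $u\in[k]$, numbers $\nu_B<\nu_F$, and a matrix $H_0$ on $\mathbb R^\Omega$ with $\mu I\preceq H_0\preceq LI$, such that the following hold.*

1. *Every element of $\Omega$ lies in exactly $a$ of the sets $B_u$ and in exactly $m$ of the sets $A_u$.*
2. *The vector $H_0\mathbf 1_{B_u}$ equals $\nu_B$ on $B_u$ and $\nu_F$ on $F_u:=A_u\setminus B_u$.*
3. *Neither $\beta:=|B_u|$ nor $\|H_0\mathbf 1_{B_u}\|$ depends on $u$.*

*Proof.* Let $\Omega$ be the set of $m$-tuples of distinct elements of $[k]$. Let $A_u$ consist of the tuples that contain $u$, and let $B_u$ consist of those that contain $u$ among their first $a$ entries. Property 1 is immediate, and $|F_u|/|A_u|=1-a/m<q^2$.

By (4) and continuity, there is $\nu'>\nu$ such that $y_u=(\nu-\mu)\mathbf 1_{B_u}+\nu'\mathbf 1_{F_u}$ satisfies
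$$
\frac{\|y_u\|^2}{(\nu-\mu)\beta}<L-\mu. \tag{11}
$$
Both $\nu'$ and the left side of (11) are independent of $k$.

The average of the $y_u$ is $(\sigma/k)\mathbf 1_\Omega$, where $\sigma=a(\nu-\mu)+(m-a)\nu'$. Put
$$
\tilde y_u=y_u-\frac\sigma k\mathbf 1_\Omega,\qquad \alpha=\langle\tilde y_u,\mathbf 1_{B_u}\rangle=\Big(\nu-\mu-\frac\sigma k\Big)\beta,
$$
so that $\alpha>0$ for large $k$. The $\tilde y_u$ sum to zero, and the construction is invariant under permutations of $[k]$. It follows that $\|\tilde y_u\|\le\|y_u\|$ and that, for $u'\ne u$,
$$
\langle\tilde y_{u'},\tilde y_u\rangle=-\frac{\|\tilde y_u\|^2}{k-1},\qquad\langle\tilde y_{u'},\mathbf 1_{B_u}\rangle=-\frac{\alpha}{k-1}.
$$
Define
$$
H_0=\mu I+\frac{k-1}{k\alpha}\sum_u\tilde y_u\tilde y_u^\top.
$$
The second identity gives $H_0\mathbf 1_{B_u}=\mu\mathbf 1_{B_u}+\tilde y_u$. This proves properties 2 and 3, with $\nu_B=\nu-\sigma/k$ and $\nu_F=\nu'-\sigma/k$.

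By the first identity, the Gram matrix of the $\tilde y_u$ has largest eigenvalue $\frac k{k-1}\|\tilde y_u\|^2$. So the largest eigenvalue of $H_0$ is $\mu+\|\tilde y_u\|^2/\alpha$. By (11), this is at most $L$ for large $k$. ∎

**The random instance.** Fix such a $k$ with $k\ge6\kappa^2a/\xi^2$, and put $\gamma=p(mp-a)/k>0$. Choose integers $n_1>\dots>n_{T+1}=0$ with
$$
n_j-n_{j+1}\ge\max\Big\{\frac{2n_{j+1}}{\gamma},\ \frac{12T^2}{\xi\gamma^2}\Big\}. \tag{12}
$$
For a large integer $N$, let the coordinate set be $[N]\times\Omega$. We call $\{c\}\times\Omega$ *copy $c$*. Let $H$ act as $H_0$ on each copy, and set
$$
f(x)=\tfrac12\langle x,Hx\rangle-\nu_F\langle\mathbf 1,x\rangle,\qquad C^2=N\beta.
$$

Each copy $c$ receives a uniform label $u_c\in[k]$ and a geometric time $J_c\ge1$ with $\Pr(J_c>j)=(1-p)^j$. All these variables are independent. For $j\le T$, define $S_j$ by its part in each copy:
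$$
S_j\cap\text{copy }c=\begin{cases}B_{u_c}&\text{if }J_c<j,\\ A_{u_c}&\text{if }J_c=j,\\ \emptyset&\text{if }J_c>j.\end{cases}
$$
Let $S_{T+1}$ equal $B_{u_c}$ in every copy $c$. The members of *level $j$* are the sets
$$
S_j\cup(U\times\Omega),\qquad U\subseteq[N],\quad |U|\le n_j.
$$
The model $\mathbb M$ consists of the members of levels $1,\dots,T+1$. It covers all coordinates because $n_1\ge1$. The DMO returns a maximizer of the lowest possible level, and breaks remaining ties by a fixed order on the sets $U$.

**The minimizer.** Let $x^\circ=\mathbf 1_{S_{T+1}}$, which is an atom, and let $\lambda=\nu_F-\nu_B$. In copy $c$, the vector $z^\circ=-\nabla f(x^\circ)$ equals $\lambda$ on $B_{u_c}$ and zero on $F_{u_c}$. Its squared norm on a whole copy is at most a number $W_0$ that does not depend on $N$. In particular $\langle z^\circ,x^\circ\rangle=\lambda C^2$ and $\|z^\circ_{S_{T+1}}\|=\lambda C$.

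Let $N'$ be the number of copies with $J_c>T$. A member $S$ of level at most $T$ satisfies
$$
\|z^\circ_S\|^2\le\lambda^2\beta(N-N')+n_1W_0.
$$
By the law of large numbers, we can fix $N$ so large that the event
$$
\mathcal E_1=\Big\{N'\ge(1-\xi)q^{2T}N\ \text{ and }\ \lambda^2\beta N'\ge n_1W_0\Big\}
$$
has probability at least $1-\xi/3$. On $\mathcal E_1$, condition (6) holds, so we have a boundary instance with $x^*=x^\circ$.

**The truncated run.** As is standard for randomized lower bounds (see, e.g., Woodworth and Srebro, 2016), we compare the true run with an idealized one. Fix the method's random seed, and assume that it makes exactly $T$ calls. In the *truncated run*, the $j$-th call is answered by the same rule, but using only levels $1,\dots,j$.

Let $\mathcal F_j$ record which copies have $J_c\le j$, together with their times and labels. It determines $S_1,\dots,S_j$. In the truncated run, therefore, $\mathcal F_{j-1}$ determines the $j$-th query and $\mathcal F_T$ determines the output.

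**Lemma A.3.** *Let $1\le j<i\le T+1$, and let $z$ be determined by $\mathcal F_{j-1}$. With probability at least $1-\xi/(3T^2)$, the maximum of $\|z_S\|$ over level $j$ is at least its maximum over level $i$.*

*Proof.* Condition on $\mathcal F_{j-1}$, and call a copy *open* if $J_c\ge j$. The sets $S_j$ and $S_i$ agree on all other copies. The open copies remain independent.

By property 1 of Lemma A.2, a fixed coordinate of an open copy lies in $S_l$ with probability
$$
\pi_l=\frac ak\big(1-(1-p)^{l-j}\big)+\frac mk\,p(1-p)^{l-j}=\frac{a+(mp-a)(1-p)^{l-j}}k\qquad(j\le l\le T).
$$
It lies in $S_{T+1}$ with probability $\pi_{T+1}=a/k$. Hence $\pi_j-\pi_i\ge\gamma$.

Let $w_c(S)$ be the squared norm of $z$ on the part of $S$ in copy $c$, and let the *weight* $w_c$ be its squared norm on the whole copy. Put $r=n_j-n_{j+1}$. Let $\Gamma$ consist of the $r$ heaviest open copies, or of all open copies if there are fewer than $r$. For open $c$, define
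$$
X_c=\begin{cases}w_c-w_c(S_i)&\text{if }c\in\Gamma,\\ w_c(S_j)-w_c(S_i)&\text{if }c\notin\Gamma.\end{cases}
$$
Then $|X_c|\le w_c$ and $\mathbb EX_c\ge\gamma w_c$. Moreover $X_c\ge0$ for $c\in\Gamma$.

If $S=S_i\cup(U\times\Omega)$ is a member of level $i$, then $|U|\le n_{j+1}$. So $S'=S_j\cup((U\cup\Gamma)\times\Omega)$ is a member of level $j$, and
$$
\|z_{S'}\|^2-\|z_S\|^2=\sum_{c\text{ open},\ c\notin U}X_c. \tag{13}
$$
It suffices to show that, with the stated probability, (13) is nonnegative for all such $U$ simultaneously.

This always holds if every open copy outside $\Gamma$ has weight zero. Otherwise $|\Gamma|=r$ and $\tau:=\min_{c\in\Gamma}w_c>0$. Put $\bar w_c=\min\{w_c,\tau\}$. Let $Z_c=(\tau/w_c)X_c$ for $c\in\Gamma$, and $Z_c=X_c$ for the other open copies. The $Z_c$ are independent, and
$$
Z_c\le X_c,\qquad|Z_c|\le\bar w_c\le\tau,\qquad\mathbb EZ_c\ge\gamma\bar w_c.
$$
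Let $W=\sum_{c\text{ open}}\bar w_c$, so that $W\ge r\tau$. The sum $\sum_cZ_c$ has mean at least $\gamma W$ and variance at most $\tau W$. Chebyshev's inequality and (12) give
$$
\Pr\Big(\sum_cZ_c<\frac{\gamma W}2\Big)\le\frac{4\tau}{\gamma^2W}\le\frac4{\gamma^2r}\le\frac\xi{3T^2}.
$$
Outside this event, for every admissible $U$, the sum in (13) is at least
$$
\sum_cZ_c-|U|\tau\ \ge\ \frac{\gamma r\tau}2-n_{j+1}\tau\ \ge\ 0,
$$
again by (12). ∎

Apply Lemma A.3 to the queries of the truncated run. There are at most $T^2$ pairs $(j,i)$. So, on an event $\mathcal E_2$ of probability at least $1-\xi/3$, every truncated answer equals the true answer. On $\mathcal E_2$ the two runs coincide.

**The error.** Let $\hat x$ be the output of the truncated run, and condition on $\mathcal F_T$. Let $O$ be the union of the $N'$ copies with $J_c>T$. Their labels are still uniform, so each coordinate of $O$ lies in $S_{T+1}$ with probability $a/k$.

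Take $Q\in\{I,H\}$. This matrix acts separately on each copy, and property 3 of Lemma A.2 gives
$$
\|Qx^\circ_O\|^2=\frac{N'}N\,\|Qx^\circ\|^2.
$$
Neither this quantity nor $\|x^\circ_O\|$ depends on the remaining labels.

Let $\omega$ be the unit vector in the direction of $Q\hat x_O$, or zero if that vector vanishes. By Cauchy-Schwarz,
$$
\mathbb E\langle\omega,Qx^\circ_O\rangle^2\le\|x^\circ_O\|^2\;\mathbb E\|(Q\omega)_{S_{T+1}\cap O}\|^2\le\frac ak\,\|Q\|^2\|x^\circ_O\|^2\le\frac{\kappa^2a}k\,\|Qx^\circ_O\|^2.
$$
By Markov's inequality and the choice of $k$, there is an event $\mathcal E_3$ of probability at least $1-\xi/3$ on which $\langle\omega,Qx^\circ_O\rangle^2\le\xi\|Qx^\circ_O\|^2$ for both choices of $Q$. Since $Q\hat x_O$ is a multiple of $\omega$, on $\mathcal E_1\cap\mathcal E_3$ we have
$$
\|Q(\hat x-x^*)\|^2\ge\|Qx^\circ_O\|^2-\langle\omega,Qx^\circ_O\rangle^2\ge(1-\xi)\frac{N'}N\|Qx^*\|^2\ge(1-\xi)^2q^{2T}\|Qx^*\|^2.
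$$
The choices $Q=I$ and $Q=H$ give the two bounds in (5).

For every seed, $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-\xi$. There are finitely many possible instances, since only $u_c$ and $\min\{J_c,T+1\}$ matter. Averaging over the seed, we find one instance satisfying $\mathcal E_1$ on which (5) holds with probability at least $1-\xi$. ∎

### A.3 Proof of Theorem 5.1

Write $g^*=\nabla f(x^*)$ and define
$$
\Delta_t=\nabla f(x_t)-g^*,\qquad w_t=v_t-x^*,\qquad r_t=x_t-x^*-\frac{\Delta_t}{\nu}=z_t-x^*+\frac{g^*}{\nu}.
$$

**The gradient step.** A $\mu$-strongly convex, $L$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.12)
$$
\langle\Delta_t,x_t-x^*\rangle\ge\frac{L\mu\|x_t-x^*\|^2+\|\Delta_t\|^2}{L+\mu}.
$$
Substitute this into the expansion of $\nu^2\|r_t\|^2$. The terms in $\|x_t-x^*\|^2$ cancel by the choice of $\nu$, which leaves
$$
\nu^2\|r_t\|^2\le\Big(1-\frac{2\nu}{L+\mu}\Big)\|\Delta_t\|^2=q^2\|\Delta_t\|^2. \tag{14}
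$$

**The oracle step.** We have $\|v_t\|=\|x^*\|$ and $\langle z_t,v_t\rangle\ge\langle z_t,x^*\rangle$, so $\|v_t-z_t\|\le\|x^*-z_t\|$. Expanding this inequality gives
$$
\|w_t\|^2+\frac2\nu\langle g^*,w_t\rangle\le2\langle w_t,r_t\rangle. \tag{15}
$$
Optimality of $x^*$ gives $\langle g^*,w_t\rangle\ge0$. Hence
$$
\|w_t-r_t\|\le\|r_t\|. \tag{16}
$$

**Contraction.** The update satisfies $\nabla f(x_{t+1})=\nu(v_t-z_t)$, that is, $\Delta_{t+1}=\nu(w_t-r_t)$. By (14) and (16), $\|\Delta_{t+1}\|\le q\|\Delta_t\|$. This proves the first bound.

Since $\|\Delta_0\|\le LC$ and $L/\nu=(\kappa+1)/2$, inequality (14) yields $\|r_{T-1}\|\le\frac12(\kappa+1)Cq^T$. By (16), $\|w_t\|\le2\|r_t\|$, which proves the second bound. The third follows from smoothness and (15):
$$
h(v_t)\le\langle g^*,w_t\rangle+\frac L2\|w_t\|^2\le\nu\|w_t\|\|r_t\|+\frac{L-\nu}2\|w_t\|^2\le2L\|r_t\|^2.
$$

**Inexact inner steps.** The gradient of the inner objective at $x_t$ is $\Delta_t-\nu(w_t-r_t)$, which has norm at most $2\|\Delta_t\|$. Started at $x_t$, Nesterov's method reduces this norm by a factor $\theta$ in $\mathcal O(\sqrt\kappa\log(2\kappa/\theta))$ steps. Then $\|\Delta_{t+1}\|\le(q+2\theta)\|\Delta_t\|$, and the rest of the argument is unchanged. ∎

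**Weak proximal oracles.** Suppose instead that $x^*$ minimizes $f+\mathcal R$, where $\mathcal R$ is proper, closed and convex. A weak proximal oracle returns a point $v_t$ with
$$
\frac\nu2\|v_t-z_t\|^2+\mathcal R(v_t)\le\frac\nu2\|x^*-z_t\|^2+\mathcal R(x^*).
$$
Since $-g^*\in\partial\mathcal R(x^*)$, this implies $\|w_t\|^2\le2\langle w_t,r_t\rangle$. So (16) holds, and again $\|\Delta_{t+1}\|\le q\|\Delta_t\|$.

### A.4 Proofs of Corollaries 5.3 and 5.4

*Proof of Corollary 5.3.* Every boundary instance satisfies the hypotheses, by (3). Suppose that a method with $T$ calls succeeds with probability at least $1/2$ on every instance. Theorem 3.3 and (3) give $\epsilon\ge\frac12(1-\xi)^2q^{2T}$ for every $\xi<1/2$. Let $\xi\to0$ and use $\ln(1/q)\le2/(\kappa-1)$ to obtain the stated lower bound. For $\kappa\ge2$ and $\epsilon\le1/4$, it is at least $\frac{\kappa}{16}\ln(1/\epsilon)$.

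The upper bound is the known weak proximal argument, which we include for completeness. Standard FW satisfies $h(x_t)\le8LC^2/(t+2)$ for $t\ge1$ (Jaggi, 2013). So $\lceil8\kappa\rceil$ calls give a point with $h\le\mu C^2$. From there, iterate
$$
x^+=x+\eta(v-x),\qquad v=v\Big(x-\frac{\nabla f(x)}{L\eta}\Big),\qquad\eta=\frac1{2\kappa}.
$$
Let $x^*$ be the minimizer nearest to $x$. The atom $v$ is at least as close to the query as $x^*$ is. Smoothness, convexity and quadratic growth then give
$$
h(x^+)\le h(x)+\eta\langle\nabla f(x),x^*-x\rangle+\frac{L\eta^2}2\|x^*-x\|^2\le(1-\eta+\kappa\eta^2)\,h(x)=\Big(1-\frac1{4\kappa}\Big)h(x).
$$
Thus $\lceil4\kappa\ln(1/\epsilon)\rceil$ further calls suffice. ∎

*Proof of Corollary 5.4.* Apply Theorem 3.3 with $\mu=L/(4T+1)$ and $\xi=0.04$. Then $q^{2T}=(1+\frac1{2T})^{-2T}\ge1/e$. By (3), with probability at least $0.96$,
$$
h(\hat x)\ge\frac{0.96^2\,LC^2}{2e\,(4T+1)}\ge\frac{LC^2}{30\,T}.\qquad∎
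$$
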